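# A SHORT PROOF OF LJUNG'S CONVERGENCE THEOREM FOR ADAPTIVE STRUCTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ljung showed in 1972 that a stochastic recursion converges with probability one to an asymptotically stable point of its mean differential equation. The recursion must stay in a compact part of the domain of attraction, its steps must be bounded by a constant times the gains, and the gains must be square summable but not summable. This report proves the theorem, for any continuous mean field, from one variance computation and one application of the Arzelà–Ascoli theorem. No Lyapunov function, martingale convergence theorem, maximal inequality or Gronwall estimate is used.

## TABLE OF CONTENTS

1. Adaptive recursions
2. Description of the process and its mean equation
3. Theorems on convergence
4. Connection with earlier proofs
5. An application
6. References

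## 1. ADAPTIVE RECURSIONS

An adaptive recursion corrects an estimate $x_k$ by a small random amount at each step. Self-tuning regulators and learning classifiers work in this way. When the expected correction is $\alpha_k h(x_k)$, with gains $\alpha_k$ tending to zero, the estimates should in the long run behave like solutions of $\dot y=h(y)$.

In [9] Ljung turned this idea into a convergence criterion. The main result there, theorem 3.1, concerns a process with steps of order $\alpha_k$ that stays in a compact part of the domain of attraction of an asymptotically stable point. If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, such a process converges to that point with probability one.

The proof in [9] combines a converse Lyapunov theorem with supermartingale arguments. In [7] and [8] the Lyapunov function is avoided by taking limits of shifted paths. In [1] and [3] the path is compared with the flow of the differential equation. These later proofs first control the noise uniformly over time windows, and then make a separate study of the long-time dynamics.

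The proof given here uses the shifted paths of [7], but needs less at both stages. The noise is estimated only over fixed intervals that begin at integers, and for this orthogonality is enough. One suitably chosen limit path then gives the conclusion.

Chapter 2 lists the assumptions. Chapter 3 contains the proof, a corollary and an extension. Chapter 4 compares the proof with earlier ones and says what is borrowed from them. Chapter 5 gives an example with correlated noise.

## 2. DESCRIPTION OF THE PROCESS AND ITS MEAN EQUATION

Let $(x_k,\ k=0,1,\ldots)$ be a stochastic process in $\mathbb R^d$, and let $\mathcal X_k$ be the σ-algebra generated by $x_0,\ldots,x_k$. Let $K\subset\mathbb R^d$ be compact and let $h:K\to\mathbb R^d$ be continuous. By a *solution* we mean a continuous function $y:[0,\infty)\to K$ such that

$$y(t)-y(0)=\int_0^t h(y(s))\,ds,\qquad t\ge0. \tag{2.1}$$

Solutions need not be determined by their initial values. We use two properties of a point $x^o$.

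**(S) Stability.** For each $\varepsilon>0$ there is a $\delta>0$ such that every solution with $|y(0)-x^o|\le\delta$ satisfies $|y(t)-x^o|<\varepsilon$ for all $t\ge0$.

**(A) Attraction.** Every solution tends to $x^o$ as $t\to\infty$.

In [9] the process lies in a bounded region $\Omega_1$, whose closure is contained in the domain of attraction $\Omega_2$ of an asymptotically stable point $x^o$. Then (S) and (A) hold with $K=\bar\Omega_1$.

**Remark.** Continuity of $h$ is left implicit in [9], where the converse Lyapunov theorem presupposes it. It cannot simply be omitted. Take $\alpha_k=1/(k+1)$ and $x_k=1+2^{-k}$. Put $h(x_k)=(x_{k+1}-x_k)/\alpha_k$, and $h(x)=-x$ at all other points of $K=[-2,2]$. Since $h(x_k)\ne0$, a solution spends zero time at each $x_k$. The solutions are therefore $y(0)e^{-t}$, and (S) and (A) hold with $x^o=0$. Yet $x_k\to1$.

Apart from basic properties of integrals and conditional expectations, the proof of the main theorem quotes only the following result.

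**Arzelà–Ascoli theorem.** A uniformly bounded sequence of functions $[0,\infty)\to\mathbb R^d$ with a common Lipschitz constant has a subsequence that converges uniformly on bounded intervals.

## 3. THEOREMS ON CONVERGENCE

### 3.1. The idea

Let step $k$ last $\alpha_k$ units of time, and suppose that the path is far from $x^o$ at late times $b_n$. From $b_n$, go backwards through the integers. Stop as soon as the path is close to $x^o$, or when $n$ units of time have passed.

Seen from these stopping points, the path has a limit, which is a solution. By attraction this solution is close to $x^o$ at some integer time $T$, so the backward search lasted less than $T$. For large $n$ the search must then have stopped because the path was close to $x^o$. By stability the path cannot be far away at time $b_n$.

### 3.2. The main theorem

**THEOREM 3.1** (Ljung [9])

Let $h$ be continuous on the compact set $K$, and let (S) and (A) hold. Let $\alpha_k$ be positive numbers with

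$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty .$$

Suppose that there is a constant $M$ such that, with probability one and for all $k$,

$$x_k\in K,\qquad |x_{k+1}-x_k|\le M\alpha_k,\qquad E(x_{k+1}-x_k\mid\mathcal X_k)=\alpha_kh(x_k).$$

Then $x_k\to x^o$ with probability one.

**PROOF**

We may take $x^o=0$. Write $x_{k+1}-x_k=\alpha_k(h(x_k)+\xi_k)$. Then $\xi_k$ is $\mathcal X_{k+1}$-measurable, $E(\xi_k\mid\mathcal X_k)=0$ and $E|\xi_k|^2\le M^2$. In particular $E\,\xi_j^T\xi_k=0$ for $j\ne k$.

Put $t_k=\sum_{j<k}\alpha_j$. The intervals $I_k=[t_k,t_{k+1})$ partition $[0,\infty)$. Let $X$ be the piecewise linear function with $X(t_k)=x_k$, and let $\bar X=x_k$ on $I_k$. Then $X$ is bounded and $M$-Lipschitz, and $X(s)-\bar X(s)\to0$ as $s\to\infty$. If $\ell_k(a,t)$ denotes the length of $I_k\cap[a,a+t]$, then

$$X(a+t)-X(a)=\int_0^th(\bar X(a+s))\,ds+N(a,t),\qquad N(a,t)=\sum_k\ell_k(a,t)\,\xi_k. \tag{3.1}$$

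*i) The noise.* Fix $t\ge0$. A point lies in at most $t+1$ of the intervals $[a,a+t]$, $a=0,1,\ldots$, so $\sum_a\ell_k(a,t)\le(t+1)\alpha_k$. Also $\ell_k(a,t)\le\alpha_k$. By orthogonality,

$$E\sum_{a=0}^\infty|N(a,t)|^2\le M^2\sum_k\sum_{a=0}^\infty\ell_k(a,t)^2\le M^2(t+1)\sum_k\alpha_k^2<\infty .$$

Hence, with probability one,

$$N(a,t)\to0\ \text{ as the integer } a\to\infty,\quad\text{for every rational } t\ge0. \tag{3.2}$$

*ii) The path.* Fix an outcome for which the hypotheses and (3.2) hold, and suppose that $x_k\not\to0$. Then there are $\varepsilon>0$ and times $b_n\ge2n$ with $|X(b_n)|\ge\varepsilon$. Take $\delta$ from (S). Let $a_n$ be the largest integer $a\in[0,b_n]$ such that

$$|X(a)|\le\delta\qquad\text{or}\qquad a\le b_n-n. \tag{3.3}$$

Since $a=n$ qualifies, $a_n\ge n$.

By the Arzelà–Ascoli theorem we may restrict $n$ to a subsequence along which $X(a_n+\cdot)$ converges, uniformly on bounded intervals, to a continuous function $y$. Then $\bar X(a_n+\cdot)$ converges to $y$ in the same way, so $y$ takes values in $K$. Passing to the limit in (3.1) with $a=a_n$ gives (2.1) for rational $t$, and by continuity for all $t$. Thus $y$ is a solution.

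By (A) there is an integer $T\ge1$ with $|y(T)|<\delta$. For large $n$ we then have $|X(a_n+T)|<\delta$, and the maximality of $a_n$ gives

$$a_n\le b_n<a_n+T. \tag{3.4}$$

When also $n\ge T$, this excludes the second alternative in (3.3), so $|X(a_n)|\le\delta$. Therefore $|y(0)|\le\delta$, and (S) gives $\max_{[0,T]}|y|<\varepsilon$. By (3.4) and uniform convergence, $|X(b_n)|<\varepsilon$ for large $n$. This is a contradiction.

Q.E.D.

**Remark 1.** In [9] the gains are also assumed to decrease. The proof above does not need this.

**Corollary**

In theorem 3.1, replace $\sum\alpha_k^2<\infty$ by $\alpha_k\to0$ and keep the other assumptions. Then $x_k\to x^o$ in probability. In particular, a subsequence converges to $x^o$ with probability one.

**PROOF**

Keep the notation above. The function $\sigma(s)=\sup\{\alpha_k: t_{k+1}>s\}$ decreases to zero. Since $\ell_k(a,t)\le\sigma(a)$ and $\sum_k\ell_k(a,t)=t$, we have $E|N(a,t)|^2\le M^2t\,\sigma(a)$.

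From any subsequence of $(t_k)$, select an increasing sequence of times $b_n\ge2n$ with $\sigma(b_n-n-1)\le2^{-n}$. Let $J_n$ consist of the $n+1$ integers in $(b_n-n-1,\,b_n]$. Then

$$E\sum_n\sum_{a\in J_n}|N(a,t)|^2\le M^2t\sum_n(n+1)2^{-n}<\infty .$$

So, with probability one, $\max_{a\in J_n}|N(a,t)|\to0$ for every rational $t\ge0$.

The integer $a_n$ defined by (3.3) belongs to $J_n$, and part ii) uses the noise only through $N(a_n,t)\to0$. For each $\varepsilon>0$, part ii) therefore rules out that $|X(b_n)|\ge\varepsilon$ for infinitely many $n$. Every subsequence of $(x_k)$ thus has a further subsequence that converges to $x^o$ with probability one, which proves the assertion.

Q.E.D.

**Remark 2.** The statement about a subsequence is the corollary to theorem 3.1 in [9], whose proof also uses $\alpha_k\to0$.

### 3.3. Extension of theorem 3.1

Part i) uses only second moments, and part ii) treats one outcome at a time. This leaves room for correlated noise, small biases and processes that may leave $K$.

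**THEOREM 3.2**

Let $K$, $h$, $x^o$ and $\alpha_k$ be as in theorem 3.1. Suppose that, with probability one and for all $k$,

$$x_{k+1}-x_k=\alpha_k(g_k+\xi_k),\qquad |x_{k+1}-x_k|\le M\alpha_k,$$

where $g_k$ and $\xi_k$ are random vectors. Suppose also that there is a constant $C$ such that

$$E\Big|\sum_kc_k\xi_k\Big|^2\le C\sum_kc_k^2 \tag{3.5}$$

for all finite sequences of real numbers $c_k$. Then $x_k\to x^o$ for almost every outcome with the following two properties:

a) $x_k\in K$ for all large $k$;

b) $|g_k-h(x_k)|\le\eta_k+\beta_k/\alpha_k$ for all large $k$, where $\eta_k,\beta_k\ge0$, $\eta_k\to0$ and $\sum\beta_k<\infty$.

**PROOF**

By (3.5), part i) holds with $C$ in place of $M^2$. Fix an outcome that satisfies the step bounds, (3.2), a) and b). For large $a$, equation (3.1) holds with the additional term

$$\sum_k\ell_k(a,t)\,(g_k-h(x_k)).$$

Its norm is at most $t\sup\eta_k+\sum\beta_k$, where the supremum and the sum are taken over those $k$ with $t_{k+1}>a$. This tends to zero as $a\to\infty$. Part ii) involves only large times, and now applies unchanged.

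Q.E.D.

With $g_k=E(x_{k+1}-x_k\mid\mathcal X_k)/\alpha_k$, condition (3.5) holds with $C=M^2$. For continuous $h$ we thus recover theorem 3.2 of [9], as well as both extensions given there of its theorems 3.1 and 3.2:

- *Finite memory.* If $|g_k-h(x_k)|\le L\max_{0\le i\le r}|x_{k-i}-x_k|$, take $\eta_k=LM(\alpha_{k-r}+\cdots+\alpha_{k-1})$.
- *Summable bias.* An absolutely summable extra term in the conditional mean of the step is absorbed by $\beta_k$.
- *Local convergence.* If $\tilde\Omega$ is a closed subset of $\Omega_2$, take $K=\tilde\Omega\cap\bar\Omega_1$. Almost every path that remains in $\tilde\Omega$ then converges to $x^o$.

Theorems 3.3–3.5 of [9] rest on other hypotheses and are not treated here.

## 4. CONNECTION WITH EARLIER PROOFS

The table shows what the usual routes to theorem 3.1 require.

| Route | Treatment of the noise | Treatment of the dynamics |
|---|---|---|
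| Lyapunov function [9] | Supermartingale convergence | Converse Lyapunov theorem and Taylor expansion |
| Comparison with the flow [1], [3] | Martingale convergence or a maximal inequality | Tracking estimate (Gronwall's lemma, for Lipschitz $h$), then uniform attraction or the theory of limit sets |
| Shifted paths [7], [8] | Maximal inequality | Arzelà–Ascoli, first for returns to a neighbourhood of $x^o$ and again for excursions from it |
| Chapter 3 | Orthogonality | Arzelà–Ascoli, once |

Once a smooth Lyapunov function is available, the lemma in [12] makes the first route very short; see [13]. The work then lies in constructing that function, which for continuous $h$ is Kurzweil's converse theorem [6]. In [5] an elementary deterministic proof is given under a sign condition that makes the distance to $x^o$ a Lyapunov function. Theorem 3.1 has no such condition. In [2] the second route is extended to equations without uniqueness, by means of set-valued dynamics.

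The closest earlier proof is that of Kushner and Clark [7]. The interpolation, and the identification of limits of shifted paths as solutions, are taken from it. Taking limits at the start of an excursion is also an old device. It occurs in [7], and already in the proof of theorem 3.5 of [9]. Summing variances along a sparse set of times, and relying on boundedness in between, is the classical method for strong laws for weakly correlated variables; see [11].

What this report adds is the way these ideas are joined in the choice (3.3). That choice has two effects.

1. The shifts $a_n$ are integers, and a continuous limit is determined by its values at rational times. Only the countably many fixed sums $N(a,t)$ in (3.2) have to be estimated, so no maximal inequality is needed.
2. The cut-off at $b_n-n$ defines $a_n$ whether or not the path ever comes near $x^o$. No preliminary proof of returns is needed, and no proof that attraction is uniform on $K$.

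Part i) does not conceal a proof of martingale convergence. It is valid for every orthogonal sequence with bounded second moments. For such sequences, even uniformly bounded ones, $\sum\alpha_k\xi_k$ can diverge although $\sum\alpha_k^2<\infty$; see [4].

## 5. AN APPLICATION

**Example. Coloured measurement noise**

Let $K$, $h$, $x^o$ and $\alpha_k$ be as in theorem 3.1, and suppose that the recursion

$$x_{k+1}=x_k+\alpha_k\,(h(x_k)+e_k)$$

stays in $K$ with probability one. Let the errors $e_k$ be uniformly bounded, with

$$C=\sup_j\sum_k|E\,e_j^Te_k|<\infty .$$

This holds, for instance, for a bounded stationary sequence with mean zero and absolutely summable covariances.

The steps are bounded by a constant times $\alpha_k$, and

$$E\Big|\sum_kc_ke_k\Big|^2\le\sum_{j,k}\frac{c_j^2+c_k^2}{2}\,|E\,e_j^Te_k|\le C\sum_kc_k^2 .$$

Theorem 3.2, with $g_k=h(x_k)$ and $\xi_k=e_k$, gives $x_k\to x^o$ with probability one.

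Correlated noise has long been studied, for instance in [7] and [10]. The example shows that, for bounded errors of this kind, the present proof needs no further argument.
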